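\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\tp}{\tilde\psi}
\newcommand{\mm}{\mathfrak{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\title{Few Labels Suffice for Any Feature Distribution:\\ Minimax Self-Supervised Learning under\\ Approximate Conditional Independence}
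\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Lei, Saunshi and Zhuo showed that a representation trained to predict one view of the data from another is useful downstream when the views are nearly independent given the label and a latent variable. Their bound needs sub-Gaussian features and more labels than feature dimensions, and it grows with the trace of a residual matrix. We determine the optimal guarantee in their model, assuming only that the features have second moments. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of that matrix. With $k$ classes, $m$ latent values, signal strength $\beta$, and $N$ inputs of which $n$ are labeled, the minimax excess risk is of order
\[
\frac{km}{n}+\frac{\lambda_1+\dots+\lambda_{k-1}}{\beta^2}+\Big(\frac{k^2\sum_{i\ge k}\lambda_i^2}{\beta^4N}\Big)^{1/3},
\]
capped at one. This holds up to constants when the conditional means of the pretext target have norm comparable to $\beta\sqrt m$, and up to one logarithm when they are unrestricted. Only the first term involves the number of labels. The second term, if at most $1/2$, is the exact irreducible error, including its constant. In the first regime the rate is attained by an efficient procedure that knows none of the parameters.
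\end{abstract}

\section{Introduction}

Reconstruction-based self-supervised learning (SSL) fits a map $\tp$ that predicts a view $X_2\in\R^{d_2}$ from a view $X_1$, and then uses $\tp(X_1)$ to predict a label $Y$. Lee, Lei, Saunshi and Zhuo \cite{LLSZ} explained its success through approximate conditional independence (ACI) of the views given $Y$ and a latent variable $Z$. Their main result \cite[Theorem 4.2]{LLSZ} bounds the excess risk of a linear probe trained on $n$ labels by
\begin{equation}\label{eq:old}
\tilde{\mathcal O}\Big(\sigma^2\frac{d_2}{n}+\frac{\epsilon_\CI^2+\epsilon_\pre^2}{\beta^2}\Big).
\end{equation}
Here $\epsilon_\CI$ measures the failure of independence, $\epsilon_\pre$ is the pretext error, $\sigma^2$ is the label noise, and $\beta$ measures how strongly $X_2$ encodes $Y$. A remark there replaces $d_2$ in \eqref{eq:old} by the number $r$ of values of $(Y,Z)$, using principal component regression (PCR). The hypotheses include $\rho^2$-sub-Gaussian whitened features and $n\gg\rho^4d_2$. This leaves a question.
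\begin{center}\emph{Which part of the downstream error requires labels, which part can unlabeled\\ data remove, and which part can no algorithm remove?}\end{center}

Consider inpainting. The missing patch depends on its surroundings through thousands of local textures that have nothing to do with the label. Each is weak, but $\epsilon_\CI^2$ adds all of them, although a predictor of $k$ classes is exposed to at most $k-1$. Unlabeled images should help to separate the signal from these textures. However, a large unlabeled collection also contains rare images on which the network gives extreme outputs, and these can take over the leading principal components. To benefit from the collection, we must find such images without labels.

\paragraph{Contributions.} We answer the question with matching upper and lower bounds.
\begin{itemize}
\item We improve \eqref{eq:old} without any tail assumption or lower bound on $n$ (Theorem~\ref{thm:main}).
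\begin{itemize}
\item \emph{Approximation error:} the sum of all residual eigenvalues is replaced by the sum of the top $k-1$, which can be smaller by a factor of $d_2/k$.
\item \emph{Estimation error:} the labels enter only through $r/n$. The rest of the spectrum is paid for with unlabeled inputs. The risk can tend to zero while $\epsilon_\CI/\beta$ and $\epsilon_\pre/\beta$ diverge.
\end{itemize}
\item We prove lower bounds for every residual spectrum, every number of classes and every pair of sample sizes (Theorem~\ref{thm:minimax}). They apply to all algorithms, including fine-tuning, and they identify the irreducible error exactly.
\item We show that second moments alone control the off-diagonal part of a Gram matrix once a few points are down-weighted, with no logarithmic loss (Lemma~\ref{lem:gram}). This is what makes unlabeled data useful under heavy tails.
\end{itemize}

\subsection{Related work}

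\paragraph{Theory for SSL.} The model and the linear identity behind Lemma~\ref{lem:apx} come from \cite{LLSZ}. The closest follow-up is by Du and Xiang \cite{DX}. They characterize when the approximation error vanishes, and they analyze least squares and ridge regression for sub-Gaussian features in terms of a trace-type low-rank error. Teng, Huang and He \cite{THH} study whether downstream data can be used to enforce conditional independence. Tosh, Krishnamurthy and Hsu \cite{TKH} treat contrastive learning under multi-view redundancy, and Tinati and Tu \cite{TT} derive asymptotics for two-stage estimators. We know of no earlier minimax analysis of the ACI model.

\paragraph{Regression on nearly low-rank features.} For sub-Gaussian factor models with scalar response, Bing et al.\ \cite{BBSW} prove a PCR bound that reads $\sigma^2(r+\log n)/n+(\lambda_1+\sum_i\lambda_i/n)/\beta^2$ in our notation; see also \cite{HW}. So the role of the top eigenvalue is known under light tails, and in that case their last term can be smaller than ours. Deleting the diagonal of a Gram matrix is a known way to replace a trace by a sum of squared eigenvalues \cite{KG,AFW}. Zhao \cite{Zhao} obtains a similar effect in Gaussian regression by correcting the empirical eigenvalues. We claim neither idea. Our subject is the trade-off between labeled and unlabeled data for arbitrary feature distributions. Example~\ref{ex:fail} shows that running PCR on the pooled inputs does not achieve it, with or without the diagonal.

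\paragraph{Techniques.} Lemma~\ref{lem:barrier} adapts the barrier method of \cite{BSS,SV}. Repairing the norm of a random matrix by altering few rows and columns was studied for independent entries in \cite{LLV,RV}. Our deletion step follows the filtering idea from robust statistics \cite{DKK}. Our regression step includes the test point without a label, in the manner of Forster and Warmuth \cite{FW}; see \cite{MVZ}. The aggregation and median steps are standard \cite{CL,HS}.

\subsection{Overview of results}
Section~\ref{sec:pre} defines the model. Section~\ref{sec:warm} is a warm-up under the hypotheses of \cite{LLSZ} and shows what breaks without them. Section~\ref{sec:main} contains the procedure and the main theorems. Section~\ref{sec:ex} applies them to a linear pretext model. The longer proofs are in the appendix.

\section{Preliminary}\label{sec:pre}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\op$ for the operator norm, and $A^\dagger$ for the pseudo-inverse. The principal submatrix of $K$ on an index set $S$ is $K_S$. The notation $\pm G\preceq D$ means $-D\preceq G\preceq D$. For a subspace $V$, the set $V^\ell$ consists of the matrices $g$ with $\ell$ columns in $V$, and $g_i\in\R^\ell$ is the $i$-th row of $g$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $C_\eta$ depends only on $\eta$.

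\subsection{Setup and methodology}
The pair $\bar Y=(Y,Z)$ takes $r$ values, each with positive probability. Let $\phi$ be its one-hot encoding, so that $Y=S_Y\phi$ for a matrix $S_Y$. Labels are scaled so that $\|Y\|\le1$. Let $A\in\R^{d_2\times r}$ have columns $\E[X_2\mid\bar Y=\bar y]$, and let $R$ bound their norms.

\begin{assumption}\label{as:beta}
$A$ has full column rank and $\|S_YA^\dagger\|_\op\le1/\beta$.
\end{assumption}
This is Assumption 4.1 of \cite{LLSZ}, because $\E[Y\phi^\top]\,\E[X_2\phi^\top]^\dagger=S_YA^\dagger$.

\emph{Pretext task.} This step produces a map $\tp$ with $\E\|\tp(X_1)\|^2<\infty$, intended to approximate $\psi^*=\E[X_2\mid X_1]$. We condition on $\tp$.

\emph{Downstream task.} The learner receives $N$ fresh independent inputs, of which $n$ carry labels, where $1\le n\le N$. The case $N=n$ is the protocol of \cite{LLSZ}. With $f^*=\E[Y\mid X_1]$, the excess risk is $\ER(f)=\E_{X_1}\|f(X_1)-f^*(X_1)\|^2$.

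Let $\ell\ge1$ be the dimension of the affine hull of the labels, so $\ell<r$. For $k$ one-hot classes $\ell=k-1$, and for scalar regression $\ell=1$. Projecting $Y$ onto the directions of this hull removes a known constant and increases neither $\|Y\|$ nor $\|S_YA^\dagger\|_\op$. In all upper bounds we therefore take $Y\in\R^\ell$.

\begin{definition}[Residual spectrum]
Let $e=\tp(X_1)-A\,\E[\phi\mid X_1]$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma_e=\E[ee^\top]$, padded with zeros. Put
\[
a=\frac1{\beta^2}\sum_{i\le\ell}\lambda_i,\qquad t_1=\sum_{i>\ell}\lambda_i,\qquad t_2=\sum_{i>\ell}\lambda_i^2,\qquad u_N=\Big(\frac{\ell^2t_2}{\beta^4N}\Big)^{1/3}.
\]
\end{definition}
For a universal function class, \cite{LLSZ} defines $\epsilon_\CI^2=\E\|\psi^*-A\,\E[\phi\mid X_1]\|^2$ and $\epsilon_\pre^2=\E\|\tp-\psi^*\|^2$. Hence
\begin{equation}\label{eq:trace}
\beta^2a+t_1=\tr\Sigma_e\le(\epsilon_\CI+\epsilon_\pre)^2 .
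\end{equation}

\section{Recovery with sub-Gaussian features}\label{sec:warm}

\begin{lemma}[Approximation error]\label{lem:apx}
The matrix $W=(S_YA^\dagger)^\top$ satisfies $\col(W)\subseteq\col(A)$, $\|W\|^2\le\ell/\beta^2$ and $\ER(W^\top\tp)\le a$.
\end{lemma}
\begin{proof}
The first two claims follow from the definition. Since $W^\top A=S_Y$, we have $W^\top\tp-f^*=W^\top e$. Also $WW^\top\preceq\beta^{-2}P$ for a projection $P$ of rank at most $\ell$. Thus $\E\|W^\top e\|^2\le\beta^{-2}\tr(P\Sigma_e)\le a$.
\end{proof}

Let $\Psi$ be the feature matrix of the labeled inputs, $\hat\Sigma=\Psi^\top\Psi/n$ and $\Sigma=\E[\tp\tp^\top]$. The hypotheses of \cite{LLSZ} make the event $\mathcal E=\{\Sigma/2\preceq\hat\Sigma\preceq2\Sigma\}$ hold with high probability. On this event a standard PCR argument, as in \cite{BBSW,HW}, already reaches the order of $a$.

\begin{proposition}\label{prop:warm}
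If $\E[\|Y-f^*(X_1)\|^2\mid X_1]\le\sigma^2$, then PCR with $r$ components satisfies $\E[\ER(\hat W^\top\tp)1_{\mathcal E}]\lesssim\sigma^2r/n+a$.
\end{proposition}
\begin{proof}
On $\mathcal E$ the excess risk is at most $2a+4\|\Psi(\hat W-W)\|^2/n$. Let $\Pi$ project onto the top $r$ left singular vectors of $\Psi$, or onto its range if its rank is smaller. Let $\mathbf Y$ and $F$ collect the labels and the values of $f^*$. Then
\[
\Psi(\hat W-W)=\Pi(\mathbf Y-F)+\Pi(F-\Psi W)-(I-\Pi)\Psi W .
\]
The first two terms have mean squared norms at most $\sigma^2r$ and $na$. The quadratic forms of $\Sigma$ and $\Sigma_e$ agree on $\col(A)^\perp$. So on $\mathcal E$ the $(r+i)$-th eigenvalue of $\hat\Sigma$ is at most $2\lambda_i$, and the last term has squared norm at most $2na$.
\end{proof}

Without these hypotheses the usual probes fail, even when unlabeled inputs are added.

\begin{example}\label{ex:fail}
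Let $N=n^4$, let $Y,\xi$ be independent fair signs, and let $b,c,v_i,v_j'$ be orthonormal vectors. Put $X_2=b+Yc$ and
\[
X_1=\tp(X_1)=\begin{cases}b+Yc+\sqrt{2n}\,\xi v_I&\text{with probability }1-4/n^2,\\ 2\sqrt N\,\xi v'_J&\text{with probability }4/n^2,\end{cases}
\]
where $I$ is uniform on $[N^3]$ and $J$ is uniform on $[4n^3]$. Then $r=2$, $\beta=1$, $R=\sqrt2$, $a\lesssim1/n$ and $t_2\lesssim n$. Theorem~\ref{thm:main} below gives risk $O(1/n)$, while \eqref{eq:old} diverges. The following two statements hold with probability tending to one.

First, all labeled points are of the first type and have distinct $I$, so $K=\Psi\Psi^\top\succeq2nI$. Minimum-norm least squares, ridge regression and PCR all have the form $\hat W=\Psi^\top g(K)\mathbf Y$ with $0\le g(t)\le1/t$. Hence $c^\top\hat W\le1/2$, and their risk is at least $1/4-o(1)$.

Second, more than $n$ values of $J$ occur at least twice among the $N$ inputs. Indeed, their number has mean $(2+o(1))n$ and variance at most its mean. Each such value gives the pooled Gram matrix an eigenvalue of at least $4N$, with or without its diagonal. The block of first-type points has norm at most $2N+2n$. Thus the top $n$ eigenvectors vanish on every labeled point.
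\end{example}

\section{Beyond sub-Gaussian features}\label{sec:main}

\textbf{The procedure.} Fix $\eta\in(0,1]$ and $T=12/\eta$. Define a smooth Huber-type function on $\R^\ell$ by
\begin{equation}\label{eq:Phi}
\Phi(g)=\chi(\|g\|),\qquad\chi(0)=\chi'(0)=0,\qquad\chi''(t)=\min\{1,(2T+1)^2/t^2\}.
\end{equation}
For an integer $1\le s\le n/100$ and $\gamma\in\{0,1\}$, the candidate $f_{s,\gamma}$ predicts at $x$ as follows.
\begin{enumerate}
\item \emph{Pool.} Put the $N$ inputs and $x$ in random order, and let $M=N+1$. Let $K$ be the Gram matrix of their features, with its diagonal multiplied by $\gamma$. Set $S=[M]$ and $b=\lceil sM/n\rceil$.
\item \emph{Filter.} Let $\Pi_S$ project onto $s$ eigenvectors of $K_S$ with the largest absolute eigenvalues. Delete one index from $S$, choosing $i$ with probability $(\Pi_S)_{ii}/s$. Do this $32b$ times, recomputing $\Pi_S$ each time. Let $V$ be the range of the final $\Pi_S$, extended by zero to $\R^M$.
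\item \emph{Fit.} Set $y_i=\tau_iY_i$ at the labeled points, with independent $\tau_i$ uniform on $[0,2]$, and set $y_i=0$ at $x$. Restrict $V$ to these $n+1$ points and minimize $\sum_i\Phi(g_i)-\langle y_i,g_i\rangle$ over $g\in V^\ell$. Return the value at $x$, projected onto the unit ball.
\end{enumerate}
The filter is well defined because $32b+s\le65sM/n\le M$. The random seeds are drawn once, so each candidate is a function of $x$.

The final predictor $\hat f$ holds out $\lfloor n/2\rfloor$ labeled points and builds the candidates from the remaining data. On the held-out points it combines them by the progressive mixture rule (Lemma~\ref{lem:agg}). The prior weight is $2^{-s-2}$ for $f_{s,\gamma}$, and the remaining weight goes to the zero function. The whole computation consists of polynomially many eigendecompositions and smooth convex minimizations.

\medskip\noindent\textbf{Upper bound.}
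\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:beta}, for all $1\le n\le N$ and every integer $j\ge\ell$,
\[
\E\,\ER(\hat f)\le(1+4\eta)\,a+C_\eta\left[\frac{r+j}{n}+\frac{\ell\lambda_{j+1}}{\beta^2}+\min\Big\{u_N+\frac{\ell R^2}{\beta^2N},\ \sqrt{\frac{\ell t_1}{\beta^2N}}\Big\}\right].
\]
\end{theorem}
The procedure does not refer to $Z$, so the bound holds for the best latent variable satisfying Assumption~\ref{as:beta}.

\begin{corollary}\label{cor:main}
With $\eta=1$, the predictor $\hat f$ satisfies each of the following:
\begin{align}
\E\,\ER(\hat f)&\lesssim r/n+a+u_N+\ell R^2/(\beta^2N),\label{eq:c1}\\
\E\,\ER(\hat f)&\lesssim r/n+a+d_2/N,\label{eq:c2}\\
\E\,\ER(\hat f)&\lesssim r/n+(\epsilon_\CI^2+\epsilon_\pre^2)/\beta^2.\label{eq:c3}
\end{align}
\end{corollary}
\begin{proof}
Take $j=\ell$ and use $\ell\lambda_{\ell+1}\le\beta^2a$. The square root in the theorem is at most $\sqrt{ad_2/N}\le a+d_2/N$. It is also at most $\ell/N+t_1/\beta^2$, and then \eqref{eq:trace} applies.
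\end{proof}
Bound \eqref{eq:c3} has the form of \eqref{eq:old} without its hypotheses on the features and the sample size. Bound \eqref{eq:c2} shrinks the approximation error and moves the dimension from the labels to the unlabeled inputs. Bound \eqref{eq:c1} removes the dimension.

\begin{proof}[Proof sketch of Theorem~\ref{thm:main}]
The matrix $K$ is a low-rank signal plus a residual. At a target risk $\varepsilon$, the residual may have about $\varepsilon N$ eigenvalues large enough to compete with the signal. Each eigenvector kept costs $1/n$, so keeping all of them is affordable only if $N\lesssim n$. Lemma~\ref{lem:gram} shows that these eigenvalues are caused by $O(\varepsilon N)$ \emph{points}, and deleting a point costs only $1/N$. Lemma~\ref{lem:filter} shows that the filter deletes enough of them. Some may survive and have large fitted values. As a result, $V$ is guaranteed to approximate the target only in a Huber loss (Lemma~\ref{lem:huber}), and Lemma~\ref{lem:fit} shows that the last step needs no more than this. The full proof is in Appendix~\ref{app:upper}.
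\end{proof}

\begin{remark}[High probability]
Run the procedure on $O(\log(2/\delta))$ disjoint parts of the data. At each $x$, return the prediction that centers the smallest ball containing more than half of the predictions \cite{HS}. With probability $1-\delta$, three quarters of the runs have risk at most eight times their expected risk. Let $w(x)^2$ be the mean squared error of these runs at $x$. More than half of all predictions lie within $2w(x)$ of $f^*(x)$, so the returned one lies within $6w(x)$. Thus Corollary~\ref{cor:main} holds with probability $1-\delta$ after dividing $n$ and $N$ by $\log(2/\delta)$.
\end{remark}

\noindent\textbf{Optimality.} Fix $k\ge2$, $m\ge1$, $\beta>0$, $R\le\infty$, and a nonincreasing nonnegative sequence $(\lambda_i)$ with finitely many nonzero terms. Consider all distributions and maps $\tp$, in any dimension, such that:
\begin{itemize}
\item $Y$ is one-hot with $k$ classes, $Z$ takes $m$ values, and $r=km$;
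\item Assumption~\ref{as:beta} holds, and the columns of $A$ have norm at most $R$;
\item for every $i$, the $i$-th eigenvalue of $\Sigma_e$ is at most $\lambda_i$.
\end{itemize}
Let $\mm$ be the minimax expected excess risk over this class. The learner is given $\tp$ and $N$ independent pairs $(X_1,X_2)$, of which $n$ are labeled. Define $a$ and $u_N$ from $(\lambda_i)$ with $\ell=k-1$.

\begin{theorem}\label{thm:minimax}
Suppose $R\ge2\beta\sqrt m$, and let $\varrho=\min\{1,\ km/n+a+u_N\}$. For all $1\le n\le N$:
\begin{enumerate}
\item[(i)] $\mm\gtrsim\varrho$ and $\mm\ge\min\{a,1/2\}$. Both bounds remain true on the subclass with $\epsilon_\pre=0$, and on the subclass with $\epsilon_\CI=0$.
\item[(ii)] $\mm\lesssim\min\{\varrho+kR^2/(\beta^2N),\ \varrho\log(n+1)\}$. In particular, $\mm\asymp\varrho$ if $R^2\lesssim m\beta^2N/n$.
\item[(iii)] If $a\le1/2$, then $\mm\to a$ as $n\to\infty$ with the class fixed.
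\end{enumerate}
\end{theorem}
Suppose $R\asymp\beta\sqrt m$, and let $\varepsilon$ be small but at least a large multiple of $a$. Up to constants, risk $\varepsilon$ is then achievable if and only if
\[
n\gtrsim\frac{km}{\varepsilon}\qquad\text{and}\qquad N\gtrsim\frac{k^2t_2}{\beta^4\varepsilon^3}.
\]
The authors of \cite{LLSZ} raise fine-tuning as a possible way to remove the approximation error. Part (i) shows that this requires assumptions beyond ACI.

\section{Example: a linear pretext model}\label{sec:ex}
The new bound also lowers the cost of pretraining. Suppose conditional independence is exact, so that $e=\tp-\psi^*$. Suppose $\psi^*$ is linear in $D_1$ given features, which are $O(1)$-sub-Gaussian after whitening, and $X_2-\psi^*(X_1)$ is conditionally $\nu^2$-sub-Gaussian. Fit $\tp$ by least squares on $n_1\gg D_1+\log(1/\delta)$ pairs.

Let $\Xi$ be the noise matrix, and let $O$ be an orthonormal basis for the column space of the design. Covariance concentration gives $\Sigma_e\preceq2\,\Xi^\top OO^\top\Xi/n_1$. For unit vectors $x,y$, the variable $x^\top O^\top\Xi y$ is $\nu^2$-sub-Gaussian. A union bound over nets of the two spheres gives $\lambda_1\lesssim\nu^2(D_1+d_2+\log(1/\delta))/n_1$. So, with probability $1-\delta$ over the pretext sample, \eqref{eq:c2} yields
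\[
\E\,\ER(\hat f)\lesssim\frac rn+\frac{\nu^2\,\ell\,(D_1+d_2+\log(1/\delta))}{\beta^2n_1}+\frac{d_2}{N}.
\]
If the conditional noise covariance is at least a constant times $\nu^2I$, then $\E\epsilon_\pre^2\gtrsim\nu^2D_1d_2/n_1$. The product $D_1d_2$ required by \eqref{eq:old} has thus become $\ell(D_1+d_2)$.

\section{Conclusion}
Under ACI the downstream error splits into a label cost $r/n$, an irreducible error $a$, and a cost $u_N$ that unlabeled inputs remove. None of this needs light-tailed features.

Some limitations remain. For very large $R$ our bounds differ by a factor of $\log(n+1)$, and the estimator that achieves this is not efficient. The predictor $\hat f$ uses frozen features but is not a linear probe. Its estimation term scales with the range of the labels, and we recover the factor $\sigma^2$ only in Proposition~\ref{prop:warm}. Finally, we compare with the Bayes predictor throughout, and we do not treat the variant of \eqref{eq:old} whose benchmark is the best predictor in a misspecified linear class.

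\appendix

\section{Some Useful Facts}

\subsection{Matrix bounds from second moments}

\begin{lemma}\label{lem:barrier}
Let $x_1,\dots,x_M$ be i.i.d.\ vectors with $\E[x_ix_i^\top]=\Gamma$, and let $u>0$. There are functions $q_i\ge0$ of the sample such that $\E q_i\le\tr(\Gamma)/u$ and
\[
\sum_{i}\frac{x_ix_i^\top}{1+q_i}\preceq uI+M\Gamma .
\]
\end{lemma}
\begin{proof}
Let $Q_0=I/u$, and define recursively
\[
\tilde Q_i=(Q_{i-1}^{-1}+\Gamma)^{-1},\qquad q_i=x_i^\top\tilde Q_ix_i,\qquad Q_i=\tilde Q_i+\tilde Q_ix_ix_i^\top\tilde Q_i .
\]
All $Q_i$ are positive definite. By the Sherman--Morrison formula, $Q_i^{-1}=Q_{i-1}^{-1}+\Gamma-x_ix_i^\top/(1+q_i)$. The matrix inequality follows from $Q_M^{-1}\succ0$.

Put $B=\tilde Q_i^{1/2}\Gamma\tilde Q_i^{1/2}$, so that $0\preceq B\prec I$. Then
\[
\E[Q_i\mid x_1,\dots,x_{i-1}]=\tilde Q_i^{1/2}(I+B)\tilde Q_i^{1/2}\preceq\tilde Q_i^{1/2}(I-B)^{-1}\tilde Q_i^{1/2}=Q_{i-1}.
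\]
Hence $\E\tilde Q_i\preceq\E Q_{i-1}\preceq I/u$, and $\E q_i=\E\tr(\Gamma\tilde Q_i)\le\tr(\Gamma)/u$.
\end{proof}

\begin{lemma}\label{lem:gram}
Let $v_1,\dots,v_M$ be i.i.d.\ with second moment matrix $\Gamma$, where $\|\Gamma\|_\op\le\lambda$ and $\|\Gamma\|\le h$. Let $G^\circ_{ij}=\langle v_i,v_j\rangle1_{i\ne j}$. For every $b>0$ there are functions $\bar q_i\ge0$ of the sample such that $\E\sum_i\bar q_i\le b$ and
\[
\pm G^\circ\preceq M\big(2\lambda+3h/\sqrt b\big)\diag(1+\bar q_i).
\]
\end{lemma}
\begin{proof}
We may assume $h>0$. Put $u=Mh^2/b$ and fix a partition $[M]=I\sqcup J$. Apply Lemma~\ref{lem:barrier} to $(\Gamma^{1/2}v_j)_{j\in J}$. This gives weights with $\E q_j\le b/M$ such that $C_J=\sum_{j\in J}v_jv_j^\top/(1+q_j)$ satisfies
\[
\|\Gamma^{1/2}C_J\Gamma^{1/2}\|_\op\le u+M\lambda^2,\qquad\E\tr(\Gamma C_J)\le Mh^2 .
\]
Condition on $(v_j)_{j\in J}$ and apply Lemma~\ref{lem:barrier} to $(C_J^{1/2}v_i)_{i\in I}$, with $Mu$ in place of $u$. Their second moment matrix $C_J^{1/2}\Gamma C_J^{1/2}$ has the same eigenvalues as $\Gamma^{1/2}C_J\Gamma^{1/2}$. We get weights with $\E q_i\le b/M$ such that, with $C_I$ defined in the same way,
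\[
\|C_J^{1/2}C_IC_J^{1/2}\|_\op\le2Mu+M^2\lambda^2=:\theta_0^2 .
\]
The left side is the squared operator norm of the $I\times J$ matrix with entries $\langle v_i,v_j\rangle/\sqrt{(1+q_i)(1+q_j)}$. Therefore, for all $x\in\R^M$,
\[
\Big|2\sum_{i\in I,\,j\in J}x_ix_j\langle v_i,v_j\rangle\Big|\le\theta_0\sum_{i=1}^M(1+q_i)x_i^2 .
\]
Average over all $2^M$ partitions, and let $\bar q_i$ be the averaged weights. The expression inside the absolute value averages to $x^\top G^\circ x/2$. Finally, $2\theta_0\le M(2\lambda+3h/\sqrt b)$.
\end{proof}

\subsection{Aggregation}
The map $f\mapsto\exp(-\|y-f\|^2/8)$ is concave when $y$ and $f$ lie in the unit ball. The standard bound for exp-concave losses \cite[Section 3.3]{CL} therefore takes the following form.

\begin{lemma}\label{lem:agg}
Suppose labels and expert predictions lie in the unit ball, and let $\pi$ be a prior on the experts. Consider the forecaster that averages the experts with weights proportional to $\pi_j\exp(-\frac18\,\text{past loss of }j)$. On every sequence and for every $j$, its cumulative squared loss exceeds that of expert $j$ by at most $8\log(1/\pi_j)$.

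Consequently, let the experts be fixed functions $f_j$, and take $n$ i.i.d.\ labeled points. The average $\bar f$ of the $n+1$ successive forecasters, called the progressive mixture, satisfies $\E\,\ER(\bar f)\le\ER(f_j)+8\log(1/\pi_j)/(n+1)$.
\end{lemma}

\section{Omitted Proofs for the Upper Bounds}\label{app:upper}

Write $H(\delta)=\min\{\|\delta\|^2,\|\delta\|\}$. The first two lemmas concern a fixed symmetric matrix of the form
\begin{equation}\label{eq:dec}
K=\mathbf Z\mathbf Z^\top+G,\qquad\operatorname{rank}\mathbf Z\le r_0,\qquad\pm G\preceq\theta\diag(1+q_i),\qquad\sum_iq_i\le b,
\end{equation}
where $\theta>0$ and $q_i\ge0$. The procedure does not know this decomposition.

\subsection{The filter}

\begin{lemma}\label{lem:filter}
Assume \eqref{eq:dec} and $s\ge2r_0$. Let $\Theta$ be the $s$-th largest singular value of $K_S$ when the filter ends. Then $\E\Theta\le11\theta$.
\end{lemma}
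\begin{proof}
Call $i$ bad if $q_i>1$. There are fewer than $b$ bad indices. Consider a step at which the $s$-th singular value $\varsigma$ of $K_S$ exceeds $7\theta$. Write $\Pi=\Pi_S$, let $E$ be its range, and put $\mu=\sum_{i\in S\text{ bad}}\Pi_{ii}$. We claim that $\mu\ge s/16$.

Let $P$ be the coordinate projection onto the indices of $S$ that are not bad. View $C=\Pi P\Pi$ as an operator on $E$, so that $\tr(I-C)=\mu$. Let $E_0$ be spanned by its eigenvectors with eigenvalue at least $3/4$. This space has codimension at most $4\mu$ in $E$. For $x\in E_0$,
\[
\|(I-\Pi)Px\|=\|(I-\Pi)(I-P)x\|\le\|x\|/2 .
\]
If $\mu<s/16$, then $8\mu+r_0<s$. So there is a unit vector $y\in E_0$ with $K_SCy\in E_0$ and $\mathbf Z_S^\top Py=0$, where $\mathbf Z_S$ consists of the rows in $S$. We have $\|K_SCy\|\ge3\varsigma/4$. Put $x=K_SCy/\|K_SCy\|$. Splitting along $E$ and $E^\perp$ gives
\[
(Px)^\top K_S(Py)\ge(Cx)^\top K_SCy-\frac\varsigma4=\|K_SCy\|\,x^\top Cx-\frac\varsigma4\ge\frac{5\varsigma}{16}.
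\]
The left side equals $(Px)^\top G_S(Py)$, which is at most $2\theta$. This contradicts $\varsigma>7\theta$ and proves the claim.

Each such step therefore deletes a bad index with conditional probability at least $1/16$. Deletions do not increase singular values. So if $\Theta>7\theta$, all $32b$ steps were of this kind, yet fewer than $b$ bad indices were deleted. By Chebyshev's inequality,
\[
\Pr(\Theta>7\theta)\le\Pr\big(\mathrm{Bin}(32b,1/16)<b\big)\le2/b .
\]
Since $s>r_0$, we always have $\Theta\le\|G\|_\op\le2b\theta$. Hence $\E\Theta\le7\theta+4\theta$.
\end{proof}

\begin{lemma}\label{lem:huber}
Assume \eqref{eq:dec}, and let $S,V,\Theta$ be produced by the filter. For every matrix $W$ with $\ell$ columns there is $g\in V^\ell$ such that
\[
\sum_{i\in S}H\big(g_i-(\mathbf ZW)_i\big)\le b+5\max\{\theta,\Theta\}\|W\|^2 .
\]
\end{lemma}
\begin{proof}
Let $\theta'=\max\{\theta,\Theta\}$, $D=\diag(1+q_i)_{i\in S}$, $\tilde Z=D^{-1/2}\mathbf Z_S$ and $\tilde G=D^{-1/2}G_SD^{-1/2}$. Then $\|\tilde G\|_\op\le\theta'$. Put
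\[
\tilde\alpha=\tilde Z(\tilde Z^\top\tilde Z+\theta'I)^{-1}W,\qquad\alpha=D^{-1/2}\tilde\alpha,\qquad g=\Pi_SK_S\alpha .
\]
We have $\|\alpha\|\le\|\tilde\alpha\|\le\|W\|/(2\sqrt{\theta'})$. Moreover,
\[
D^{-1/2}(K_S\alpha-\mathbf Z_SW)=(\tilde G-\theta'I)\tilde\alpha,\qquad\|K_S\alpha-g\|\le\Theta\|\alpha\| .
\]
Thus $\|D^{-1/2}(g-\mathbf Z_SW)\|\le\frac32\sqrt{\theta'}\|W\|$. To finish, use $H(\delta)\le2\|\delta\|^2/(1+q)+q$. This is immediate for $q\le1$, and for $q>1$ it follows from $\|\delta\|\le\|\delta\|^2/(1+q)+(1+q)/4$.
\end{proof}

\subsection{The regression step}

\begin{lemma}\label{lem:fit}
Let $V\subseteq\R^{n+1}$ be a fixed subspace of dimension at most $s$. Let $Y_1,\dots,Y_{n+1}$ be independent vectors in the unit ball of $\R^\ell$ with means $f_i$. Let $\hat f_i$ be the output of the Fit step when $i$ is the unlabeled point. For all $g\in V^\ell$ and all $h_1,\dots,h_{n+1}\in\R^\ell$,
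\[
\sum_i\E\|\hat f_i-f_i\|^2\le(1+\eta)^2\sum_i\|h_i-f_i\|^2+C_\eta\sum_iH(g_i-h_i)+56s .
\]
\end{lemma}
\begin{proof}
The function $\Phi$ in \eqref{eq:Phi} is $C^2$ and $(4T+2)$-Lipschitz. It satisfies $0\prec\nabla^2\Phi\preceq I$, and $\Phi(g)=\|g\|^2/2$ for $\|g\|\le2T+1$. For $\|y_i\|\le2$ the objective is coercive, so it has a unique minimizer. By the implicit function theorem the minimizer is a $C^1$ function of $y$.

Let $\hat g$ be the minimizer when $y_i=\tau_iY_i$ for all $i$, and let $\hat g^{(i)}$ be the minimizer after $\tau_i$ is set to zero. Put $\delta_i=\hat g_i-f_i$ and $\delta_i'=\hat g^{(i)}_i-f_i$.

\emph{Stability.} Let $w$ be $\Lambda$-Lipschitz and constant on $\{\|\delta\|\ge2T\}$. We claim that
\begin{equation}\label{eq:stab}
\sum_i\E\|w(\delta_i)-w(\delta'_i)\|\le2\Lambda s .
\end{equation}
Let $x_i^\top$ be the rows of a basis matrix of $V$, and let $\mathcal I=\{i:\|\hat g_i\|\le2T+1\}$. Differentiating the optimality condition gives
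\[
J_i:=\frac{\partial\hat g_i}{\partial y_i}=(x_i^\top\otimes I)\Big(\sum_jx_jx_j^\top\otimes\nabla^2\Phi(\hat g_j)\Big)^{-1}(x_i\otimes I).
\]
The matrix being inverted dominates $\sum_{j\in\mathcal I}x_jx_j^\top\otimes I$. For $i\in\mathcal I$ this gives $\|J_i\|_\op\le x_i^\top(\sum_{j\in\mathcal I}x_jx_j^\top)^\dagger x_i$. Hence $\sum_{i\in\mathcal I}\|J_i\|_\op\le s$ for every $y$.

Now vary $\tau_i$ with everything else fixed. When $i\notin\mathcal I$, the function $w$ is locally constant at $\delta_i$. So
\[
\|w(\delta_i)-w(\delta_i')\|\le\Lambda\int_0^2\big(\|J_i\|_\op1_{i\in\mathcal I}\big)\big|_{\tau_i=t}\,dt .
\]
Because $\tau_i$ is uniform on $[0,2]$, the right side has mean $2\Lambda\,\E[\|J_i\|_\op1_{i\in\mathcal I}]$. Summing over $i$ proves \eqref{eq:stab}.

\emph{In-sample error.} Let $D_i(\delta)=\Phi(f_i+\delta)-\Phi(f_i)-\langle f_i,\delta\rangle$. This function is convex and equals $\|\delta\|^2/2$ for $\|\delta\|\le2T$. Everywhere it is at most $\|\delta\|^2/2$ and at most $(4T+3)\|\delta\|$. The vectors $\xi_i=y_i-f_i$ have mean zero and norm at most $3$. Comparing the objective at $\hat g$ and at $g$ gives
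\[
\E\sum_iD_i(\delta_i)\le\sum_iD_i(g_i-f_i)+\E\sum_i\langle\xi_i,\delta_i\rangle .
\]
Let $w(\delta)=\delta\min\{1,(2-\|\delta\|/T)_+\}$, which is $2$-Lipschitz. By convexity, $D_i(\delta)\ge T\|\delta\|/2$ for $\|\delta\|\ge T$. Thus $3\|\delta-w(\delta)\|\le\frac\eta2D_i(\delta)$ for all $\delta$. Since $\delta'_i$ is independent of $\xi_i$, we have $\E\langle\xi_i,w(\delta_i')\rangle=0$. By \eqref{eq:stab},
\[
(1-\eta/2)\,\E\sum_iD_i(\delta_i)\le\sum_iD_i(g_i-f_i)+12s .
\]

\emph{Out-of-sample error.} Let $w_0(\delta)=\min\{\|\delta\|^2,4\}$. It is $4$-Lipschitz, $w_0\le2D_i$, and $\|\hat f_i-f_i\|^2\le w_0(\delta_i')$. Applying \eqref{eq:stab} to $w_0$ gives
\[
\sum_i\E\|\hat f_i-f_i\|^2\le2\,\E\sum_iD_i(\delta_i)+8s\le2(1+\eta)\sum_iD_i(g_i-f_i)+56s .
\]
Finally, by convexity,
\[
D_i(x+y)\le\frac{D_i((1+\eta)x)}{1+\eta}+\frac{\eta}{1+\eta}D_i\Big(\frac{1+\eta}{\eta}\,y\Big)\le\frac{1+\eta}2\|x\|^2+C_\eta H(y).
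\]
Take $x=h_i-f_i$ and $y=g_i-h_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Decomposing the Gram matrix.} Let $P$ project onto the sum of $\col(A)$ and the top $j$ eigendirections of $\Sigma_e$. Its rank is at most $r_0=r+j$. For the $i$-th pooled point, write
\[
z_i=P\tp_i,\qquad v_i=(I-P)\tp_i=(I-P)e_i .
\]
The $p$-th eigenvalue of $\E[v_iv_i^\top]$ is at most $\lambda_{j+p}$. So this matrix has operator norm at most $\lambda_{j+1}$, squared Frobenius norm at most $t_2$, and trace at most $t_1$.

Let $\mathbf Z$ have rows $z_i^\top$, and take $G^\circ$ and $\bar q$ from Lemma~\ref{lem:gram}. Then $K=\mathbf Z\mathbf Z^\top+G$, where
\[
G=G^\circ-\diag(\|z_i\|^2)\ \text{ if }\gamma=0,\qquad G=G^\circ+\diag(\|v_i\|^2)\ \text{ if }\gamma=1 .
\]
The vector $A\,\E[\phi\mid X_1]$ is a convex combination of the columns of $A$, so $\|z_i\|^2\le2R^2+2\|Pe_i\|^2$. Put $\theta_1=M(2\lambda_{j+1}+3\sqrt{t_2/b})$ and
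\[
d_i=\theta_1\bar q_i+2(1-\gamma)\|Pe_i\|^2+\gamma\|v_i\|^2,\qquad\theta=\theta_1+2(1-\gamma)R^2+\frac1b\sum_id_i .
\]
Then \eqref{eq:dec} holds with $q_i=d_i/\theta$. If $\theta=0$, replace it by an arbitrarily small positive number. Since $\E\|Pe\|^2\le\sum_{i\le r_0}\lambda_i\le r_0\beta^2a/\ell$, we obtain
\begin{equation}\label{eq:theta}
\frac{\ell\,\E\theta}{\beta^2M}\lesssim\frac{\ell\lambda_{j+1}}{\beta^2}+\frac{\ell\sqrt{t_2}}{\beta^2\sqrt b}+(1-\gamma)\Big(\frac{\ell R^2}{\beta^2N}+\frac{r_0a}{b}\Big)+\gamma\frac{\ell t_1}{\beta^2b}.
\end{equation}
In \eqref{eq:theta} we may replace $t_2$ by the smaller sum $\sum_{i>j}\lambda_i^2\le\lambda_{j+1}t_1$. So for $\gamma=1$ the second term is absorbed by the first and the last.

\emph{Risk of one candidate.} Let $s\ge2r_0$. Draw the test input from $P_{X_1}$ and give it an unobserved label. The shuffled pool is i.i.d.\ and independent of the shuffle. Hence, given the pool and the filter, the labeled points and the test point occupy a uniformly random subset of size $n+1$, and the test point is uniform within it.

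Take $W$ from Lemma~\ref{lem:apx}, so that $W^\top z_i=W^\top\tp_i$, and take $g$ from Lemma~\ref{lem:huber}. Set $h_i=W^\top\tp_i$ for $i\in S$. At each of the $32b$ deleted points let $h_i$ be the value of $f^*$. There $g_i=0$, so $H(g_i-h_i)\le1$. Apply Lemma~\ref{lem:fit} on the random subset, divide by $n+1$, and average over the subset. With Lemma~\ref{lem:filter} and $b/M\le2s/n$, this gives
\begin{equation}\label{eq:cand}
\E\,\ER(f_{s,\gamma})\le(1+\eta)^2a+C_\eta\Big(\frac sn+\frac{\ell\,\E\theta}{\beta^2M}\Big).
\end{equation}

\emph{Choice of $s$.} Recall that $b\ge sN/n\ge s$. For $\gamma=0$ take $s=c_\eta r_0+\lceil nu_N\rceil$. Choose the integer $c_\eta\ge2$ so large that the term $r_0a/b$ contributes at most $\eta a$ to \eqref{eq:cand}. Since $b\ge Nu_N$, we have $\ell\sqrt{t_2}/(\beta^2\sqrt b)\le u_N$.

For $\gamma=1$ let $x=\sqrt{\ell t_1/(\beta^2N)}$ and take $s=2r_0+\lceil nx\rceil$. Then $\ell t_1/(\beta^2b)\le x$.

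As $(1+\eta)^2+\eta\le1+4\eta$, these two choices give the two bounds in the theorem. If the chosen $s$ exceeds $n/100$, the zero function has risk at most $1\le100s/n$ and serves instead.

\emph{Aggregation.} Holding out $\lfloor n/2\rfloor$ points reduces $n$ and $N$ by at most a factor of two. Condition on the remaining data and the seeds. By Lemma~\ref{lem:agg}, aggregation adds $O(s/n)$ to the risk of $f_{s,\gamma}$ and $O(1/n)$ to the risk of the zero function. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}(ii) and (iii)}

The first bound in (ii) follows from \eqref{eq:c1} and $\mm\le1$. For (iii), choose $j\ge\ell$ with $\lambda_{j+1}=0$ in Theorem~\ref{thm:main} and use the square-root term. Letting $n\to\infty$ and then $\eta\to0$ gives $\limsup\mm\le a$. Part (i) gives $\mm\ge a$.

It remains to prove $\mm\lesssim\varrho\log(n+1)$. The estimator may use the parameters of the class. Take $j=\ell$, $r_0=r+\ell$, $\gamma=0$ and $b=r_0+\lceil Nu_N\rceil$. We may assume $b<M$, since otherwise $\varrho\gtrsim1$. Rescaling the weights of Lemma~\ref{lem:gram} as above gives
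\[
\pm G^\circ\preceq\theta\diag(1+q_i),\qquad\sum_iq_i\le b,\qquad\frac{\ell\,\E\theta}{\beta^2M}\lesssim a+u_N .
\]

\emph{Finding a subspace.} Choose a set $S'$ that misses at most $b$ indices, a symmetric matrix $L'$ of rank at most $r_0$, and a diagonal matrix $\Delta'$. Choose them to minimize $\|K_{S'}-L'-\Delta'\|_\op$ to within $\beta^2/\ell$. Let $V=\col(L')$, extended by zero.

The true decomposition on $\{i:q_i\le1\}$ has value at most $2\theta$. So on $S'\cap\{q_i\le1\}$, the matrix $\mathbf Z\mathbf Z^\top-L'$ is within $\theta'=4\theta+\beta^2/\ell$ of a diagonal matrix $\Delta$ in operator norm. Its rank is at most $2r_0$, so at most $2r_0$ entries of $\Delta$ exceed $\theta'$ in absolute value. Removing those indices leaves a set $S''$ that misses at most $4b$ indices and satisfies $\|(\mathbf Z\mathbf Z^\top-L')_{S''}\|_\op\le2\theta'$.

Let $Q$ project onto the orthogonal complement of the restriction of $V$ to $S''$. Then $QL'_{S''}=0$, so $\|Q\mathbf Z_{S''}\|_\op^2\le2\theta'$. Hence some $g\in V^\ell$ satisfies
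\[
\sum_{i\in S''}\|g_i-W^\top\tp_i\|^2\le2\theta'\ell/\beta^2 .
\]

\emph{Guessing the exceptional points.} Put the labeled points and the test point in random order. For each $O\subseteq[n+1]$ define an expert. At time $t$ it runs the Fit step, with $\eta=1$, on the first $t$ points, treating point $t$ as unlabeled and setting the coordinates of $V$ in $O$ to zero. Combine the experts by Lemma~\ref{lem:agg} with $\pi_O\propto(n+1)^{-|O|}$, so that $\log(1/\pi_O)\le1+|O|\log(n+1)$. Output the forecast at the position of the test point, which uses only observed labels.

That position is uniform, so the expected excess risk is the average expected excess loss over the $n+1$ rounds. Compare with the set $O$ of positions whose points lie outside $S''$. It satisfies $\E|O|\le4b(n+1)/M$. The first $t$ points are a uniformly random ordered subset of the pool. So, as in \eqref{eq:cand}, Lemma~\ref{lem:fit} bounds the expected excess loss of this expert at time $t$ by a constant times
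\[
\frac{r_0}{t}+a+\frac bM+\frac{\ell\,\E\theta'}{\beta^2M}.
\]
Averaging over $t$ and adding the regret gives $\mm\lesssim(r/n+u_N)\log(n+1)+a$. \qed

\section{Omitted Proofs for the Lower Bounds}

We prove Theorem~\ref{thm:minimax}(i) with three families of distributions. Each is indexed by a finite vector $\omega$ of independent fair signs, and we bound the Bayes risk from below. Predictions may be assumed to lie in the simplex.

\subsection{A common reduction}
Each family specifies $(X_1,\bar Y)$, a matrix $A$, and a random vector $\zeta$ with $\E[\zeta\mid\bar Y]=0$. In each family the map $\tp=\E[A\phi+\zeta\mid X_1]$ does not depend on $\omega$. Then $e=\E[\zeta\mid X_1]$, and $\Sigma_e\preceq\E[\zeta\zeta^\top]$.

Let $\xi$ be an independent standard Gaussian vector. The choice $X_2=A\phi+\zeta+L\xi$ gives $\epsilon_\pre=0$, and the choice $X_2=A\phi+L\xi$ gives $\epsilon_\CI=0$. Both have conditional means $A$ and the same residual $e$. As $L\to\infty$, replacing every $X_2$ by $L\xi$ changes the law of the data by $o(1)$ in total variation. Since the loss is bounded, it suffices to consider learners that do not see $X_2$.

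We use one standard fact. Let $s$ be a fair sign, and let $P_\pm$ be the laws of the observations given $s=\pm1$. Every estimator satisfies
\begin{equation}\label{eq:tv}
\E(\hat s-s)^2\ge1-\E\big|\E[s\mid\text{observations}]\big|=1-\mathrm{TV}(P_+,P_-).
\end{equation}

\subsection{The approximation term}
We show $\mm\ge a$ when $a<1/2$. Shrinking the $\lambda_i$ then gives $\mm\ge\min\{a,1/2\}$ in general.

Let $\mathbf e_1,\dots,\mathbf e_k$ be the one-hot labels, and put $E_{ii'}=(\mathbf e_i-\mathbf e_{i'})(\mathbf e_i-\mathbf e_{i'})^\top$. The matrices $P_j=\frac1{j+1}\sum_{i<i'\le j+1}E_{ii'}$ are nested projections of rank $j$, as in Soules' construction \cite{So}. Therefore
\[
\Lambda=\beta^{-2}\Big(\sum_{j<\ell}(\lambda_j-\lambda_{j+1})P_j+\lambda_\ell P_\ell\Big)
\]
has eigenvalues $\lambda_1/\beta^2,\dots,\lambda_\ell/\beta^2,0$. It can be written as $\frac14\sum_{i<i'}w_{ii'}E_{ii'}$ with $w_{ii'}\ge0$. Taking traces gives $\sum w_{ii'}=2a$.

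Let $Z$ be uniform and independent of $(X_1,Y)$, and let $A=\beta\sqrt m\,I_{km}$. Then $\|S_YA^\dagger\|_\op=1/\beta$, and $A\,\E[\phi\mid X_1]=\beta Uf^*$ for an isometry $U:\R^k\to\R^{km}$. For a large integer $J$, use two kinds of inputs.
\begin{itemize}
\item For $i<i'$, $t\in[J]$ and $\varsigma=\pm1$, the input $(i,i',t,\varsigma)$ has mass $w_{ii'}/(2J)$. Its label is $\mathbf e_i$ if $\varsigma\omega_{ii't}=1$, and $\mathbf e_{i'}$ otherwise. Here $\zeta=\beta U(\frac12(\mathbf e_i+\mathbf e_{i'})-Y)$.
\item One neutral input has mass $1-2a$ and a uniform label. Here $\zeta$ is the function of $Y$ that makes $\E[\zeta\mid Y]=0$.
\end{itemize}
By symmetry in $\varsigma$, the vector $\zeta$ has mean zero on the first kind of input, and hence also on the neutral one. So $\tp$ does not depend on $\omega$, and $\Sigma_e=\beta^2U\Lambda U^\top$ has an admissible spectrum.

A given triple $(i,i',t)$ appears in the labeled sample with probability at most $n/J$. If it does not appear, the posterior of its label is uniform on two vertices, which costs squared error at least $1/2$. The Bayes risk is at least $(1-n/J)a$. Let $J\to\infty$.

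\subsection{Paired classes}
For the other two families, let $\kappa=\lfloor k/2\rfloor$, so that $\ell/2\le\kappa\le\ell$. Pair the classes $2j-1$ and $2j$ for $j\le\kappa$, and let $s=\pm1$ indicate the class within a pair. On an input whose label belongs to pair $j$,
\[
\|\hat f-f^*\|^2\ge\tfrac12\big(\hat s-\E[s\mid X_1]\big)^2,\qquad\text{where }\hat s=\hat f_{2j-1}-\hat f_{2j}.
\]

A family may leave some values of $\bar Y$ unused. We give each such value its own input, with $\zeta=0$, and its own orthogonal column of $A$, of norm $\beta\sqrt{2m}$. These inputs receive total mass $1/2$. Doing so shrinks $\Sigma_e$. It at most halves the Bayes risk, because samples from the mixture can be simulated from the original samples.

The columns of $A$ will form mutually orthogonal blocks. Let $\sigma_{y,z}$ be the least singular value of the block that contains column $(y,z)$. Then
\begin{equation}\label{eq:blocks}
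\|S_YA^\dagger\|_\op^2=\|S_Y(A^\top A)^{-1}S_Y^\top\|_\op\le\max_y\sum_z\sigma_{y,z}^{-2}.
\end{equation}

\subsection{The label term}
Let $X_1$ be uniform on the $J=\kappa m$ inputs $t=(j,z)$. At $t$, set $Z=z$ and draw the label from pair $j$ with $\E[s\mid t]=\alpha\omega_t$, where $\alpha^2=\min\{1,J/n\}/8$. Take $\zeta=0$. With orthonormal vectors $b_t,c_t$, let the two columns for $t$ be
\[
\beta\sqrt m\,\big(b_t+(s-\alpha\omega_t)c_t\big),\qquad s=\pm1 .
\]
Then $\tp(t)=\beta\sqrt m\,b_t$ and $e=0$. The columns have norm at most $2\beta\sqrt m$. The block has squared singular values at least $(2-2\alpha)m\beta^2\ge m\beta^2$, so Assumption~\ref{as:beta} holds by \eqref{eq:blocks}.

Flipping $\omega_t$ changes the law of the data by a Kullback--Leibler divergence of
\[
\frac nJ\,\alpha\log\frac{1+\alpha}{1-\alpha}\le\frac{4\alpha^2n}{J}\le\frac12 .
\]
By Pinsker's inequality the total variation is at most $1/2$. By \eqref{eq:tv} applied to $\omega_t$, the Bayes risk is at least $\alpha^2/4\gtrsim\min\{1,km/n\}$.

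\subsection{The unlabeled term}
We place a high-dimensional Gaussian mixture on a rare event. The sign prior and second-moment calculation are standard for such mixtures; compare \cite{Nd}.

Assume $t_2>0$. For $j\le\kappa$, let $I_j$ be the set of indices $i\in\{j,j+\kappa,j+2\kappa,\dots\}$ with $\lambda_i>0$. By monotonicity, $h_j^2:=\sum_{i\in I_j}\lambda_i^2\ge t_2/\kappa$. With orthonormal vectors $b_j,v_i$, define the unit vectors $c_j$ and the mass $p$ by
\[
c_j=\sum_{i\in I_j}\omega_i\frac{\lambda_i}{h_j}v_i,\qquad p=\min\Big\{\frac1\kappa,\ \Big(\frac{t_2}{8\kappa\beta^4N}\Big)^{1/3}\Big\}.
\]
Use only $Z=1$, and give pair $j$ the columns $\beta(b_j+sc_j)$. They are orthogonal with norm $\sqrt2\beta$, so Assumption~\ref{as:beta} holds by \eqref{eq:blocks}. The sign $s$ is always fair, and pair $j$ has two kinds of inputs.
\begin{itemize}
\item A noisy region has mass $p$. There $\zeta=\sum_{i\in I_j}\sqrt{\lambda_i/p}\;g_iv_i$ with independent standard Gaussians $g_i$. The input is $(j,x)$ with $x=\beta sc_j+\zeta$, so $\tp(j,x)=\beta b_j+x$.
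\item A neutral input has mass $1/\kappa-p$. There $\zeta=0$, so $\tp=\beta b_j$.
\end{itemize}
Then $\E[\zeta\zeta^\top]=\sum_i\lambda_iv_iv_i^\top$, so the spectrum is admissible.

\emph{With $\omega$ known.} On noisy region $j$, the estimate $\langle c_j,x\rangle/\beta$ of $s$ has mean squared error at most $\lambda_j/(p\beta^2)$. The same bound therefore holds for $\E[s\mid X_1]$.

\emph{With $\omega$ unknown.} Reveal $s$ for all $N$ training inputs, and condition on the number $N_j$ of them in region $j$. After standardization, coordinate $i$ of an input there has law $\mathcal N(s\omega_i\sqrt{\nu_i},1)$, where $\nu_i=\beta^2p\lambda_i/h_j^2$. In particular, $\sum_{i\in I_j}\nu_i^2\le\beta^4p^2\kappa/t_2$.

For $x\sim\mathcal N(\pm\sqrt\nu,1)$ and a standard Gaussian $g$,
\begin{equation}\label{eq:tanh}
\E\tanh^2(\sqrt\nu x)=e^{-\nu/2}\,\E[\sinh(\sqrt\nu g)\tanh(\sqrt\nu g)]\le e^{-\nu/2}\,\E[\sqrt\nu g\sinh(\sqrt\nu g)]=\nu .
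\end{equation}
Given the training data, the signs $\omega_i$ are independent. Their posterior means $\mu_i$ are themselves independent across $i$, and \eqref{eq:tanh} with $\nu=N_j\nu_i$ gives $\E\mu_i^2\le N_j\nu_i$.

Let $P_s$ be the joint law of the training data and a test input from region $j$ with sign $s$. Let $P_0$ be the law under which the test input instead uses a fresh copy of $\omega$. In the standardized test coordinates $x_i$,
\[
\frac{dP_s}{dP_0}=\prod_{i\in I_j}\big(1+s\mu_i\tanh(\sqrt{\nu_i}\,x_i)\big).
\]
By \eqref{eq:tanh}, the second moment of this ratio under $P_0$ is at most $\prod_i(1+N_j\nu_i^2)\le e^{y}$, where $y=N_j\sum_i\nu_i^2$. Hence
\[
\mathrm{TV}(P_+,P_-)\le\min\{1,\sqrt{e^y-1}\}\le\sqrt{2y}.
\]
Averaging over $N_j$ bounds this by $(2Np^3\beta^4\kappa/t_2)^{1/2}\le1/2$. By \eqref{eq:tv}, every learner has $\E(\hat s-s)^2\ge1/2$ on region $j$.

Subtracting the error of $\E[s\mid X_1]$, the Bayes excess risk is at least
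\[
\frac12\sum_{j\le\kappa}p\Big(\frac12-\frac{\lambda_j}{p\beta^2}\Big)\ge\frac{\kappa p}4-\frac a2 .
\]
If $\kappa p\ge4a$, this is at least $\kappa p/8$. Otherwise $\mm\ge\min\{a,1/2\}\ge\kappa p/4$. In both cases $\mm\gtrsim\kappa p\gtrsim\min\{1,u_N\}$. Together with the previous two families, this proves $\mm\gtrsim\varrho$. \qed

\end{document}
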